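# Polynomial-Time Codes That Achieve the Normal Approximation on Noncoherent Rician Fading Channels with Many Long Coherence Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the second-order term of the maximum coding rate can be achieved in polynomial time on the single-antenna Rician block-fading channel with a per-block power constraint and no *a priori* channel state information. The result is asymptotic: the SNR and the Rician factor are fixed, and a packet of $n$ channel uses spans $\ell=n^\beta$ coherence blocks, with $0<\beta<4/5$. We prove the existence of pilot-free codes whose encoder and decoder use polynomially many real operations and whose rate is within $O(\ell^{-1/2-\delta})$ of the maximum, for some $\delta>0$. The dispersion term, by comparison, scales as $\ell^{-1/2}$. The packet error probability may be a constant not exceeding $1/2$, or may decay polynomially. For $2/3\le\beta<4/5$ and large $n$, these codes have a higher rate than every code that sends a pilot symbol at the average power in each block, whatever its decoder.

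## I. Introduction

A wireless link that carries short packets must obtain diversity by coding across several fading blocks, and must also cope with not knowing the channel in any of them. Östman, Durisi, and Ström [1] quantified this tradeoff for Rician fading. Their bounds indicate that noncoherent transmission can be markedly better than pilot-assisted transmission. However, their achievability bounds use unstructured random codebooks, and they left the comparison with actual coding schemes open.

Pilots are used mainly because they make decoding tractable. To interpret such bounds, one therefore needs to know whether the noncoherent limit can be reached by an efficient decoder. In this paper we show that it can, including the dispersion term, when the coherence blocks are numerous and sufficiently long.

*Relevant prior art.* Nonasymptotic bounds for noncoherent block fading, built on the tools of [2], appear in [1], [3], [4]. Normal approximations are available for coherent block fading [5] and, at high SNR, for noncoherent Rayleigh block fading [6], [7]. None of these results limits the complexity.

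Polar codes [8] achieve the ergodic capacity of several block-fading models with receiver channel state information (CSI) [9]. Without CSI, one can split each block into layers and decode them successively, so that decoded layers act as pilots [10]. Zheng *et al.* [11] combined this idea with polar codes to achieve the binary-input ergodic capacity. These are first-order results. Practical noncoherent designs are studied in [12], [13].

For discrete memoryless channels, polar codes with large kernels have a gap to capacity of $N^{-1/2+\eta}$ at length $N$, for every $\eta>0$ [14], [15]. Used layer by layer, such codes would have a gap of $\ell^{-1/2+\eta}$, which is larger than the whole dispersion term. There is also a more basic obstacle. A separately coded layer needs a margin against its own noise fluctuation, which has the same order as the fading fluctuation. In an optimal code, the noise fluctuations of different layers average out.

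*Contributions.* Let $n_c$ be the size of a coherence block and $C_{n_c}$ the mutual information per channel use of the shell input. Let $V=\operatorname{Var}[\log(1+\rho|H|^2)]$, where $\rho$ is the SNR and $H$ the fading coefficient. Define the normal approximation

$$R_{\rm NA}(\epsilon)=C_{n_c}-\sqrt{V/\ell}\;Q^{-1}(\epsilon).\tag{1}$$

Fix $\alpha\in(0,1/4]$, set $\delta=\alpha/100$, and let $\ell\to\infty$ with

$$\ell^{1/4+\alpha}\le n_c\le \ell^{1/\alpha},\qquad \ell^{-1/\alpha}\le\epsilon\le 1/2.\tag{2}$$

In this regime we prove the following.

- There are polynomial-time codes of rate at least $R_{\rm NA}(\epsilon)-O(\ell^{-1/2-\delta})$ (Theorem 2), and no code exceeds $R_{\rm NA}(\epsilon)+O(\ell^{-1/2-\delta})$ (Theorem 3).
- Consequently, for $\epsilon\le1/3$, requiring polynomial time increases the error probability at a given rate by at most a factor $1+o(1)$ (Corollary 1).
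- One pilot of power $\rho$ per block lowers the upper bound by a constant times $1/n_c$, for every codebook and decoder (Theorem 4).

We are not aware of an earlier efficiently decodable code shown to attain the dispersion term of a noncoherent fading channel.

The main new tool is Theorem 1, which lets many arbitrarily dependent layers share a single redundancy budget. Polarization across the blocks leaves only $\ell^{1/2+\delta}$ bits per layer whose reliability is uncertain. These bits are then protected jointly, by a code that needs only a small relative overhead. Its two ingredients, Lemmas 1 and 2, are versions of known results. The first is large-kernel polarization, due to Guruswami, Riazanov, and Ye [14] and to Wang and Duursma [15]. The second is the universal staircase of Hassani and Urbanke [16] (see also [17]). We prove both in the form we need.

*Notation.* Logarithms are natural unless a base is shown, and rates are in nats. We write $x^t=(x_1,\dots,x_t)$, and $\mathrm{wt}(\cdot)$ denotes the Hamming weight. The density of $\mathcal{CN}(0,1)$ is $\phi$, and $Q$ is the Gaussian tail function. A *hash* is an $\mathbb F_2$-linear map, and its *length* is its number of output bits. The letter $K$ denotes constants that may change from line to line. A probability is *negligible* if it decays faster than every power of $\ell$.

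## II. System Model

We use the model of [1]. A packet consists of $n=\ell n_c$ channel uses, and

$$\mathbf Y_k=H_k\mathbf x_k+\mathbf W_k,\qquad k=1,\dots,\ell.\tag{3}$$

Here $\mathbf W_k\sim\mathcal{CN}(\mathbf 0,\mathsf I_{n_c})$ and $H_k\sim\mathcal{CN}(\mu,\sigma^2)$, with $\mu=\sqrt{\kappa/(1+\kappa)}$ and $\sigma^2=1/(1+\kappa)$. All these random variables are independent, and neither terminal knows their realizations. The Rician factor $\kappa\in[0,\infty)$ and the SNR $\rho>0$ are fixed. Rayleigh fading is the case $\kappa=0$.

**Definition 1.** An $(\ell,n_c,M,\epsilon,\rho)$-code consists of an encoder and a decoder. The encoder maps each of $M$ equiprobable messages to a codeword $[\mathbf x_1,\dots,\mathbf x_\ell]$ with

$$\|\mathbf x_k\|^2=n_c\rho,\qquad k=1,\dots,\ell.\tag{4}$$

The decoder has average error probability at most $\epsilon$.

The maximum coding rate $R^*$ is the supremum of $(\log M)/n$ over such codes.

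As is customary for channels with continuous outputs, we measure complexity in real operations. Arithmetic operations, comparisons, and evaluations of elementary functions have unit cost. A family of codes is *polynomial-time* if each code is specified by polynomially many stored numbers and is encoded and decoded with polynomially many operations in $n$.

## III. Hashing Many Sources Jointly

This section concerns source coding with side information at the decoder. Entropies in this section are in bits, and no constant depends on the sources.

### A. Two Auxiliary Lemmas

A *binary source* is a pair $(B,S)$, where $B\in\{0,1\}$ and $S$ is arbitrary. Its *posterior* is $\pi=\Pr\{B=1\mid S\}$ and its *entropy* is $\mathsf H(B|S)$. The binary entropy function $h_{\rm b}$ satisfies the standard bounds

$$1-(1-2\pi)^2\le h_{\rm b}(\pi)\le\sqrt{1-(1-2\pi)^2}\le 1-\tfrac12(1-2\pi)^2.\tag{5}$$

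**Lemma 1 (Polarization).** For every $a\in(0,1)$ and $N\ge2$, there is a random invertible linear map on $\mathbb F_2^N$ with the following property. Let $(B_k,S_k)_{k\le N}$ be i.i.d. copies of any binary source, and let $U^N$ be the image of $B^N$. For each realization of the map, put $h_i=\mathsf H(U_i|U^{i-1},S^N)$ and $\gamma_i=\min\{h_i,1-h_i\}$. Then

$$\mathbb E\sum_{i=1}^N\gamma_i^a\le K_aN^{1/2+9a}.\tag{6}$$

The posteriors of $U_i$ given $(U^{i-1},S^N)$ can be computed successively from those of the $B_k$ with $K_aN\log N$ operations.

*Proof:* Let $h$ be the entropy of the source and $\gamma=\min\{h,1-h\}$. We first take $N=L$, a large constant depending on $a$, and $U^L=\mathsf FB^L$ with $\mathsf F$ a uniformly random invertible matrix. We claim that

$$\mathbb E\sum_{i=1}^L\gamma_i^a\le L^{1/2+9a}\gamma^a.\tag{7}$$

*Case $\gamma\ge L^{-8}$.* Let $J=-\log_2P(B^L|S^L)$. Two distinct inputs agree in their first $i$ outputs with probability at most $2^{-i}$. Hence the average of $P(U^i|S^L)$ over $\mathsf F$, given $(B^L,S^L)$, is at most $2^{-J}+2^{-i}$. The chain rule gives $1-h_i\le i-\mathsf H(U^i|S^L)$ and $h_{i+1}\le Lh-\mathsf H(U^i|S^L)$. By Jensen's inequality,

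$$\mathbb E[1-h_i]\le\mathbb E\log_2(1+2^{i-J}),\qquad \mathbb E[h_{i+1}]\le\mathbb E\log_2(1+2^{J-i}).$$

The variable $J$ is a sum of $L$ i.i.d. nonnegative terms $J_k$, with mean $h$ and $\mathbb E2^{J_k}\le2$. Thus $\mathbb E2^{\pm s(J-Lh)}\le(1+Ks^2)^L\le K$ for $s=L^{-1/2}$. Using $\log(1+x)\le x^s/s$, we obtain

$$\mathbb E\gamma_i\le K\sqrt L\,2^{-|i-Lh|/\sqrt L}.$$

By Jensen's inequality again, $\mathbb E\sum_i\gamma_i^a\le KL^{1/2+a/2}/a$. Since $\gamma^a\ge L^{-8a}$, this proves (7) for large $L$.

*Case $\gamma<L^{-8}$.* Put $d=\lceil1/a\rceil+3$ and $r=\lceil(d+1)\log_2L\rceil$. We show that all but $r$ indices satisfy

$$\gamma_i\le2\sum_{e\in\mathcal K\setminus\{0\}}\gamma^{\mathrm{wt}(e)/2},\tag{8}$$

where $\mathcal K$ is a uniformly random subspace of dimension $L-r$.

If $\gamma=h$, let $\mathcal K$ be the kernel of the first $r$ rows of $\mathsf F$. For $i>r$, (5) and the subadditivity of the square root give

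$$h_i\le\sum_{e\in\mathcal K\setminus\{0\}}\mathbb E\sum_x\sqrt{P(x|S^L)P(x+e|S^L)}=\sum_{e\in\mathcal K\setminus\{0\}}\Big(2\,\mathbb E\sqrt{\pi(1-\pi)}\Big)^{\mathrm{wt}(e)}.$$

The base is at most $\sqrt h$ by (5).

If $\gamma=1-h$, let $\mathcal K$ be the span of the first $L-r$ rows. For $i\le L-r$, Jensen's inequality and Parseval's identity give

$$1-h_i\le\mathbb E\log_2\Big(2^i\sum_{u^i}P(u^i|S^L)^2\Big)\le2\sum_{e\in\mathcal K\setminus\{0\}}\big(\mathbb E(1-2\pi)^2\big)^{\mathrm{wt}(e)}.$$

The base is at most $2\gamma\le\sqrt\gamma$. This proves (8).

Except with probability at most $L^d2^{-r}\le1/L$, the subspace $\mathcal K$ has minimum weight at least $d$. In that case (8) yields

$$\gamma_i\le4(L\sqrt\gamma)^d\le4L^{8-3d}\gamma\le L^{-1/a}\gamma.$$

The chain rule always gives $\gamma_i\le L\gamma$. Therefore $\mathbb E\sum_i\gamma_i^a\le((r+1)L^a+1)\gamma^a$, which implies (7) for large $L$.

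*Recursion.* To build the map of size $L^{v+1}$, apply the same map of size $L^v$ to $L$ disjoint subvectors. Then, for each $i$ in turn, apply an independent copy of $\mathsf F$ to their $i$th outputs. These $L$ bits, each with its own past and side information, are i.i.d. binary sources. Induction using (7) gives the bound $N^{1/2+9a}$ when $N$ is a power of $L$. Each posterior is computed from $L$ posteriors of the preceding level by summing over $2^L$ terms. For general $N$, split the input according to the base-$L$ expansion of $N$ and sum the resulting geometric series. ∎

The next lemma gives a single code for all binary sources whose entropy is below a given value.

**Lemma 2 (Universal hash).** Fix $A>0$, let $b$ be sufficiently large, and put $m=b^3$. For every $h\ge0$, there are a random hash on $\mathbb F_2^m$, of length at most $m(h+4b^{-1/3})$, and a decoder using $O(b^5)$ operations, with the following property. For $m$ i.i.d. copies of any binary source of entropy at most $h$, the decoder recovers the bits from the hash and the $m$ posteriors. Its error probability, averaged over the hash, is at most $b^{-A}$.

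*Proof:* We may assume that $h\le1$. Split the bits into $b^2$ words of length $b$, and transform the words by independent maps from Lemma 1. Write the transformed words in $b$ rows of $b$ words each, and shift row $r$ to the right by $r-1$ positions. Every full column contains each index $1,\dots,b$ exactly once, and its entries come from different words.

The hash consists of the $b^2-b$ entries outside the full columns, together with $\lceil bh+3b^{2/3}\rceil$ uniformly random parities of each full column. Its length is as stated.

The decoder proceeds from left to right. Put $\theta=b^{-A-4}$. In a full column, it makes a hard decision on each bit whose successive posterior is within $\theta$ of $0$ or $1$. It treats the other bits as erased and solves for them by Gaussian elimination. To bound the probability of a first error, we evaluate all posteriors at the true past.

A hard decision is wrong with probability at most $\theta$. For a fixed map, index $i$ is erased with probability at most

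$$h_i+\theta+(\gamma_i/\theta^2)^a.$$

Indeed, this follows from Markov's inequality if $h_i\le\theta^2$, and otherwise the expression is at least one. By (6), with $a$ small enough, a full column has at most $bh+b^{2/3}$ erasures on average.

The erasures within a column are independent. By Hoeffding's inequality, their number exceeds $bh+2b^{2/3}$ with probability at most $e^{-2b^{1/3}}$. If it does not, the parities determine the erased bits except with probability at most $2^{-b^{2/3}}$. A union bound concludes the proof. ∎

### B. A Common Redundancy Budget

Fix $\delta\in(0,1/400]$ and set

$$q=\lceil2\log_2\ell\rceil,\qquad b=\lceil\ell^{6\delta}\rceil,\qquad m=b^3,\qquad p=m^2.\tag{9}$$

A *layer* $j$ consists of $\ell$ i.i.d. pairs $(B_{jk},S_{jk})_{k\le\ell}$, with $B_{jk}\in\mathbb F_2^q$ and conditional law $P_j(\cdot|s)$. Different layers may be arbitrarily dependent. The self-information of layer $j$ is

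$$\mathcal L_j=-\sum_{k=1}^\ell\log_2P_j(B_{jk}|S_{jk}).$$

The decoder is given probability vectors $\widetilde P_j(\cdot|S_{jk})$ that approximate the posteriors, in the sense that

$$P_j(\cdot|s)\le(1+1/\ell)\,\widetilde P_j(\cdot|s)\quad\text{for all }s.\tag{10}$$

**Theorem 1 (Joint hashing).** Fix $A>0$ and let $\ell$ be sufficiently large.

(a) For one layer, there is a hash of length at most $\mathbb E\mathcal L_1+O(\ell^{1/2+\delta})$ from which the layer is recovered with error probability at most $\ell^{-A}$.

(b) For $p$ layers and every $\lambda\ge0$, there is a hash of length at most $\lambda+O(p\,\ell^{1/2-\delta})$ from which all layers are recovered with

$$\Pr\Big\{\text{error and }\sum_{j=1}^p\mathcal L_j\le\lambda\Big\}\le\ell^{-A}.$$

Both decoders use $O(\ell^4)$ operations per layer. The implied constants depend only on $\delta$ and $A$.

*Proof:* *Step 1: polarizing each layer.* Fix a layer. In this step, entropies and posteriors refer to the law obtained by replacing $P_j$ with $\widetilde P_j$. By (10), the true probability of an event concerning this layer is at most $e$ times its probability under that law.

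For $r=1,\dots,q$, apply Lemma 1 to the $r$th bits of $B_{j1},\dots,B_{j\ell}$, with the preceding $r-1$ bits added to the side information. Fix realizations of the maps for which the sum in (6) is at most its mean. Concatenating the outputs gives bits $U_1,\dots,U_{q\ell}$, with successive posterior distributions $\pi_i(\cdot)$ and entropies $h_i$.

Put $\theta=\ell^{-2A-8}$. Call an index *low* if $h_i\le\theta$, *high* if $h_i\ge1-\theta$, and *uncertain* otherwise. For $a$ small enough, the number of uncertain indices is at most

$$qK_a\ell^{1/2+9a}\theta^{-a}\le\Lambda:=\lceil\ell^{1/2+\delta}\rceil.$$

The uncertain bits, in their natural order, form the *chain* of the layer. Pad the chain to length $\Lambda$ with zeros, for which $\pi_i(0)=1$.

Round $\pi_i(1)$ to the nearest point $g_i$ of the grid $\mathcal G=\{v/m^2:v=m,\dots,m^2-m\}$. For $g\in\mathcal G$, write $g(1)=g$ and $g(0)=1-g$. Then, for $u\in\{0,1\}$,

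$$g_i(u)\ge1/m,\qquad \pi_i(u)\le(1+2/m)\,g_i(u).\tag{11}$$

Consider the following three events.

- (E1) Every low index satisfies $\pi_i(U_i)>1/2$.
- (E2) The sum of $-\log_2\pi_i(U_i)$ over the high indices is at least their number minus one.
- (E3) For all $u$ and $g$, the sum of $\mathbb 1\{U_i=u\}-\pi_i(u)$ over the chain entries with $g_i=g$ is at most $\Lambda m^{-4}$.

By Markov's inequality, (E1) fails with probability at most $q\ell\theta$.

For (E2), note that $-\log_2\pi_i(U_i)\ge1-2|1-2\pi_i(1)|$. At a high index, (5) gives $\mathbb E|1-2\pi_i(1)|\le\sqrt{2\theta}$. Thus (E2) fails with probability at most $2q\ell\sqrt{2\theta}$.

The sums in (E3) are martingales with $\Lambda$ increments bounded by one. By Azuma's inequality, (E3) fails with probability at most $2m^2\exp(-\Lambda m^{-8}/2)$. This is negligible, because $m^8=O(\ell^{144\delta})$ and $144\delta<1/2$.

Under the true law, all three events therefore hold with probability at least $1-\ell^{-A-2}$. Moreover, the chain rule and (10) give

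$$\sum_{i=1}^{q\ell}-\log_2\pi_i(U_i)\le\mathcal L_j+2.\tag{12}$$

To prove (a), let the hash consist of the high and uncertain bits, and make hard decisions on the low bits. Decoding succeeds on (E1). On (E2), the number of high indices is at most $\mathcal L_1+3$. This number is deterministic and at most $q\ell$, so taking expectations bounds it by $\mathbb E\mathcal L_1+4$. This proves (a).

*Step 2: the empirical law of the chains.* We turn to (b). Let $N_{\rm hi}$ be the total number of high indices in the $p$ layers, and define the deterministic quantities

$$h_0=\frac{\lambda-N_{\rm hi}+3p}{p\Lambda},\qquad h=h_0+\frac{6\log_2m}{m}.$$

Fix a realization of all the layers for which (E1)–(E3) hold in each layer and $\sum_j\mathcal L_j\le\lambda$. By (12) and (E2), the average of $-\log_2\pi_i(U_i)$ over the $p\Lambda$ chain entries is at most $h_0$. If $h_0<0$, no such realization exists, and the empty hash proves (b). Assume therefore that $h_0\ge0$.

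Let $\nu$ be the empirical law of the pairs $(U_i,g_i)$ over all chain entries. By (E3) and (11),

$$\nu(u,g)\le g(u)\big[(1+2/m)\nu(g)+m^{-3}\big]=:\chi\,\widetilde\nu(u,g),\tag{13}$$

where $\chi$ normalizes $\widetilde\nu$ to a probability law. Since $|\mathcal G|\le m^2$, we have $1\le\chi\le1+3/m$.

The law $\widetilde\nu$ is a binary source whose side information $g$ is exactly its posterior. The measure $\chi\widetilde\nu-\nu$ is nonnegative and has mass at most $3/m$. Hence, by (11), the entropy of $\widetilde\nu$ is at most

$$\sum_{u,g}\nu(u,g)\log_2\frac1{g(u)}+\frac{3\log_2m}m\le h_0+\log_2\Big(1+\frac2m\Big)+\frac{3\log_2m}m\le h.\tag{14}$$

*Step 3: a random arrangement.* Independently of the sources, place the $p=m^2$ chains in uniformly random order into $m$ rows of $m$ chains each. Shift each row to the right by an independent uniform element of $\{0,\dots,\Lambda-1\}$. Call the columns $\Lambda+1,\dots,m\Lambda$ *interior*. Each of them has $m$ entries.

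The hash consists of the high bits, the $m\Lambda$ chain entries outside the interior columns, and a hash from Lemma 2 with parameter $h$ for each interior column. Its length is at most

$$N_{\rm hi}+m\Lambda+p\Lambda(h+4b^{-1/3})=\lambda+O(p\Lambda b^{-1/3})=\lambda+O(p\,\ell^{1/2-\delta}).$$

The decoder processes the columns from left to right. The entries of a column belong to different chains, and their predecessors lie in earlier columns. The decoder advances the successive decoder of each of these layers to the current entry, reading high bits from the hash and making hard decisions on low bits. This yields the numbers $g_i$ for the column. An interior column is then decoded by Lemma 2, and any other column is read from the hash. Finally, the decoder completes each layer and inverts the transforms.

For the realization fixed in Step 2, all hard decisions on low bits are correct as long as the past is correct. Consider one interior column. The positions of its entries within their chains are i.i.d. uniform. Given the shifts, the chains themselves are a uniform ordered sample without replacement. Such a sample has probability at most

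$$\prod_{v<m}(1-v/p)^{-1}\le2$$

times its probability under sampling with replacement. By (13), the joint law of the $m$ pairs $(U_i,g_i)$ in the column is thus bounded by

$$2\nu^{\otimes m}\le2e^3\,\widetilde\nu^{\otimes m}.$$

The code of Lemma 2 does not depend on $\widetilde\nu$, and it applies to $\widetilde\nu$ by (14). Take its exponent to be $(A+2)/(6\delta)$. The column is then decoded wrongly with probability at most $2e^3\ell^{-A-2}$.

There are at most $\ell$ interior columns and at most $\ell$ layers. Averaged over the hash, the probability in (b) is therefore at most $(2e^3+1)\ell^{-A-1}\le\ell^{-A}$. Some realization of the hash attains this bound.

As for complexity, the bit posteriors of a layer take $O(q\ell2^q)$ operations and its successive posteriors take $O(q\ell\log\ell)$. All the columns together take $O(m\Lambda b^5)$. ∎

## IV. Finite-Blocklength Bounds on $R^*$

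Throughout this section, (2) holds, $\delta=\alpha/100$, and $\ell$ is sufficiently large. Constants depend only on $\alpha$, $\kappa$, and $\rho$. We write

$$c(H)=\log(1+\rho|H|^2),\qquad C=\mathbb E\,c(H),\qquad Z=\sum_{k=1}^\ell\big(c(H_k)-C\big).$$

### A. Auxiliary Lemmas on the Shell Input

We generate the shell input of one block as $\sqrt{n_c\rho}\,\mathbf X/\|\mathbf X\|$, where $\mathbf X$ has i.i.d. $\mathcal{CN}(0,1)$ entries. The output is then

$$\mathbf Y=G\mathbf X+\mathbf W,\qquad G=H\sqrt{n_c\rho}/\|\mathbf X\|.\tag{15}$$

Let $\imath=\log[f(\mathbf Y|\mathbf X)/f(\mathbf Y)]$ be the information density of the block, so that $C_{n_c}=\mathbb E[\imath]/n_c$. For $0\le t<j\le n_c$, define

$$\imath_{j|t}=\log\frac{f(X_j|X^t,\mathbf Y)}{\phi(X_j)},\qquad I_t=\mathbb E\,\imath_{j|t}.$$

By exchangeability, $I_t$ does not depend on $j$. The chain rule gives $\imath=\sum_{t<n_c}\imath_{t+1|t}$. We compare these terms with the coherent information densities

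$$\imath^{\rm c}_j=c(H)+\frac{|\sqrt\rho HX_j+W_j|^2}{1+\rho|H|^2}-|W_j|^2.$$

Given $H$, the $\imath_j^{\rm c}$ are i.i.d. with mean $c(H)$ and variance at most $4$.

We shall use the Pinsker–Barron inequality [18]: if $P$ has relative entropy $d$ with respect to $P'$, then

$$\mathbb E_P\big|\log(\mathrm dP/\mathrm dP')\big|\le d+\sqrt{2d}.\tag{16}$$

**Lemma 3.** Let $\Delta=\log(2/\sigma^2)+\log(1+\sigma^2n_c\rho)$ and $d_t=\Delta/(t+1)+\Delta/(n_c-t)$. The sequence $I_t$ is nondecreasing, and

$$C-\frac\Delta{t+1}\le I_t\le C+\frac\Delta{n_c-t},\tag{17}$$

$$\mathbb E|\imath_{j|t}-\imath_j^{\rm c}|\le K\big(d_t+\sqrt{d_t}\big),\tag{18}$$

$$\mathbb Ee^{\imath_{j|t}/2}\le K,\qquad\mathbb Ee^{-\imath_{j|t}}\le1.\tag{19}$$

*Proof:* Define $\imath'_{j|t}$ and $I'_t$ as above, with $G$ added to the conditioning. Both $I_t$ and $I'_t$ are nondecreasing by exchangeability, and $I_t\le I_t'$. Let

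$$\imath_j^\circ=\log(1+|G|^2)+\frac{|Y_j|^2}{1+|G|^2}-|Y_j-GX_j|^2.$$

For fixed $(G,Y_j)$, the function $\phi(X_j)e^{\imath_j^\circ}$ is a Gaussian probability density in $X_j$. Hence $I'_t\ge\mathbb E\imath^\circ_j$.

Put $v=1+\rho|H|^2$ and $v'=1+|G|^2$. The conditional mean of $|Y_j|^2$ given $(H,\|\mathbf X\|)$ is $v$. Therefore

$$I'_t\ge\mathbb E\imath_j^\circ=\mathbb E[\log v'+v/v'-1]\ge\mathbb E\log v=C.$$

Since $\mathbb E|G|^2=n_c\rho/(n_c-1)$, the Gaussian entropy bound gives

$$I(G;\mathbf X)\le\mathbb E\log\frac{\|\mathbf X\|^2}{(n_c-1)\sigma^2}\le\log\frac2{\sigma^2}.$$

Also, $I(G;\mathbf Y|\mathbf X)=\log(1+\sigma^2n_c\rho)$. It follows that

$$\sum_t(I_t'-I_t)=I(\mathbf X;G|\mathbf Y)\le I(G;\mathbf X,\mathbf Y)\le\Delta,\qquad \sum_tI_t\le I(\mathbf X;\mathbf Y|H)\le n_cC.$$

Monotonicity now yields

$$(t+1)I_t\ge\sum_{s\le t}I_s\ge(t+1)C-\Delta,\qquad(n_c-t)(I'_t-C)\le\sum_s(I'_s-C)\le\Delta.$$

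This proves (17).

The differences $\imath'_{j|t}-\imath_{j|t}$ and $\imath'_{j|t}-\imath_j^\circ$ are log-likelihood ratios whose means are at most $d_t$. By (16), $\mathbb E|\imath_{j|t}-\imath_j^\circ|\le2(d_t+\sqrt{2d_t})$. Next, the function

$$z\mapsto\log(1+|z|^2)+\frac{|zX_j+W_j|^2}{1+|z|^2}$$

has Lipschitz constant at most $1+2|X_j|^2+2|W_j|^2$. Since $\mathbb E|G-\sqrt\rho H|^2\le\rho/(n_c-1)$, the Cauchy–Schwarz inequality gives $\mathbb E|\imath_j^\circ-\imath_j^{\rm c}|\le K/\sqrt{n_c}$. This proves (18).

The second bound in (19) holds for every log-likelihood ratio. For the first, let $\omega(z)=\pi^{-1}(1+|z|^2)^{-2}$, which is a probability density on $\mathbb C$, and put

$$\Psi=\frac{f(G|\mathbf X)\,\phi(Y_j-GX_j)}{\omega(G)\,\omega(Y_j)}\le\frac{\|\mathbf X\|^2}{\sigma^2n_c\rho}(1+|G|^2)^2(1+|Y_j|^2)^2.$$

Every fixed positive or negative moment of $\|\mathbf X\|^2/n_c$ is bounded for large $n_c$, so $\mathbb E\Psi\le K$. Furthermore, $\mathbb E[e^{\imath_{j|t}}/\Psi]$ is the integral over $(\mathbf x,\mathbf y,z)$ of

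$$f(x_j|x^t,\mathbf y)\,\omega(z)\,\omega(y_j)\prod_{i\ne j}\phi(x_i)\phi(y_i-zx_i).$$

Integrating first over $x_j$ shows that this integral equals one. The Cauchy–Schwarz inequality then gives $\mathbb Ee^{\imath_{j|t}/2}\le\sqrt{\mathbb E\Psi}$. ∎

We next represent each $X_j$ by $q$ bits, with $q$ as in (9). Each position $j$ receives an independent random constellation $D_j=(D_j(u))_{u\in\mathbb F_2^q}$ of i.i.d. $\mathcal{CN}(0,1)$ points, and an independent uniform label $B_j\in\mathbb F_2^q$. We set $X_j=D_j(B_j)$, which leaves the law of $\mathbf X$ unchanged. With $w(x)=f_{X_j|X^t,\mathbf Y}(x|X^t,\mathbf Y)/\phi(x)$, we have

$$P(B_j=u\mid D_j,X^t,\mathbf Y)=\frac{w(D_j(u))}{2^q\,\bar w},\qquad\bar w=2^{-q}\sum_{u'}w(D_j(u')).\tag{20}$$

The information density of the label is thus

$$\hat\imath_{j|t}=\log\big[2^qP(B_j|D_j,X^t,\mathbf Y)\big]=\imath_{j|t}-\log\bar w.$$

We use independent copies of this construction in the $\ell$ blocks, indicated by a superscript $(k)$. Put $t_0=\lceil n_c\ell^{-2\delta}\rceil$, and note that $t_0\ge\ell^{1/4}\ge p$. The next lemma shows that, away from the two ends of the block, the information in every group of $p$ positions is governed by the same random variable $Z$.

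**Lemma 4.** We have $\mathbb E\hat\imath_{j|t}\ge I_t-K/\ell$. Except with negligible probability,

$$\Big|\sum_{k=1}^\ell\imath^{(k)}-nC_{n_c}-n_cZ\Big|\le n_c\ell^{1/2-\delta}\tag{21}$$

and, for all $t$ with $t_0\le t\le n_c-t_0-p$,

$$\sum_{k=1}^\ell\sum_{j=t+1}^{t+p}\hat\imath^{(k)}_{j|t}\ge p\big(\ell I_t+Z-2\ell^{1/2-\delta}\big).\tag{22}$$

*Proof:* The variable $\bar w$ is the likelihood ratio between the joint law of $D_j$ and $(X^t,\mathbf Y)$ and the product of their marginals. As in the usual resolvability argument [19], we apply Jensen's inequality to the unused constellation points. Together with (19), this gives

$$0\le\mathbb E\log\bar w\le\mathbb E\log\big(1+2^{-q}e^{\imath_{j|t}}\big)\le2^{-q/2}\,\mathbb Ee^{\imath_{j|t}/2}\le K/\ell.$$

This proves the first claim, and (16) gives $\mathbb E|\log\bar w|\le K\ell^{-1/2}$. We also have $\mathbb E[1/\bar w]\le1$ and $\mathbb Ee^{-\hat\imath_{j|t}}\le1$. With (19) and the Cauchy–Schwarz inequality, these imply $\mathbb Ee^{|\hat\imath_{j|t}|/4}\le K$.

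Let $\xi$ be either of the variables

$$\frac{\imath}{n_c}-c(H),\qquad\frac1p\sum_{j=t+1}^{t+p}\hat\imath_{j|t}-c(H).$$

By convexity and the Cauchy–Schwarz inequality, $\mathbb Ee^{|\xi|/8}\le K$. By (18) and the conditional independence of the $\imath_j^{\rm c}$, the mean $\mathbb E|\xi|$ is $O(\sqrt{\Delta/n_c})$ in the first case and $O(\ell^{-1/2}+\sqrt{\Delta/t_0}+p^{-1/2})$ in the second. Since $\Delta=O(\log\ell)$, both are at most $\ell^{-5\delta}$.

For $\bar\xi=\xi-\mathbb E\xi$, it follows that

$$\mathbb E\big[\bar\xi^2e^{|\bar\xi|/32}\big]\le\big(\mathbb E|\bar\xi|\big)^{1/2}\big(\mathbb E\big[|\bar\xi|^3e^{|\bar\xi|/16}\big]\big)^{1/2}\le K\ell^{-5\delta/2}.$$

Hence $\mathbb Ee^{s\bar\xi}\le1+Ks^2\ell^{-5\delta/2}$ for $|s|\le1/32$. The Chernoff bound with $s=\pm\ell^{-1/2+5\delta/4}$ yields

$$\Pr\Big\{\Big|\sum_k\bar\xi^{(k)}\Big|>\ell^{1/2-\delta}\Big\}\le K\exp(-\ell^{\delta/4}).$$

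This gives (21). Together with the first claim and a union bound over $t$, it gives (22). ∎

Finally, we record the quantiles of $Z$. The variable $c(H)$ has variance $V>0$ and a finite moment generating function near zero. By Cramér's theorem [20, Ch. VIII] and the Berry–Esseen theorem,

$$\Pr\{Z<-x\sqrt{\ell V}\}=Q(x)\Big(1+O\big((1+|x|^3)/\sqrt\ell\big)\Big),\qquad-1\le x\le\ell^{1/6}.$$

Under (2), $0\le Q^{-1}(\epsilon)=O(\sqrt{\log\ell})$. Moreover, $-(\log Q)'\ge1/4$ on $[-1,\infty)$. With $z_\pm=\sqrt{\ell V}\,(Q^{-1}(\epsilon)\pm\ell^{-\delta})$, we conclude that

$$\Pr\{Z<-z_+\}\le\epsilon-\epsilon/\ell,\qquad\Pr\{Z<-z_-\}\ge\epsilon+\epsilon/\ell.\tag{23}$$

### B. A Polynomial-Time Noncoherent Lower Bound on $R^*$

The following theorem is our main result.

**Theorem 2 (Polynomial-time achievability).** Fix $\kappa\in[0,\infty)$, $\rho>0$, and $\alpha\in(0,1/4]$, and let $\delta=\alpha/100$. For all sufficiently large $\ell$ and all $n_c$ and $\epsilon$ satisfying (2), there is an $(\ell,n_c,M,\epsilon,\rho)$-code with

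$$\frac{\log M}n\ge C_{n_c}-\sqrt{\frac V\ell}\,Q^{-1}(\epsilon)-O(\ell^{-1/2-\delta}).$$

The code is specified by polynomially many numbers, and it is encoded and decoded with $O(n^{12})$ real operations.

*Proof:* We first suppose that all labels are uniform, that the constellations are random and known to the receiver, and that the receiver is given a hash of the labels. Step 4 turns this scheme into a deterministic channel code.

*Step 1: the hash.* The $\ell$ labels in position $j$ form layer $j$. Group the layers into *pools* $\{t+1,\dots,t+p\}$, for $t=t_0,t_0+p,\dots$, as long as $t+p\le n_c-t_0$. At most $3t_0$ layers remain, and we call them *single*.

Let $t(j)=t$ if $j$ belongs to the pool $\{t+1,\dots,t+p\}$, and let $t(j)=j-1$ if $j$ is single. In each block, the side information of layer $j$ is $(D_j,X^{t(j)},\mathbf Y)$. The receiver decodes the single layers and the pools in increasing order of position, so this side information is available when needed. Approximate posteriors satisfying (10) are constructed in Step 5.

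We apply Theorem 1 with $A=2/\alpha+2$. Part (a) is used for each single layer. Part (b) is used for each pool, with $\lambda=\lambda_t$ defined by

$$\lambda_t\log2=p\big(\ell q\log2-\ell I_t+z_++2\ell^{1/2-\delta}\big).$$

*Step 2: the error probability.* The self-information of a pool, in nats, equals $p\ell q\log2$ minus the left side of (22). Thus, if $Z\ge-z_+$ and (22) holds, every pool has self-information at most its $\lambda_t$ bits. The fading event $\{Z<-z_+\}$ is therefore counted only once for the whole packet.

The first decoding error, if there is one, occurs with correct side information. By Theorem 1, Lemma 4, and (23), the error probability is at most

$$\epsilon-\epsilon/\ell+n_c\ell^{-A}+\text{a negligible term}.$$

Since $n_c\ell^{-A}\le\ell^{-1/\alpha-2}\le\epsilon/\ell^2$, this is at most $\epsilon$.

*Step 3: the rate.* Let $N_{\rm h}$ be the total hash length. By Theorem 1 and Lemma 4,

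$$(qn-N_{\rm h})\log2\ge\ell\sum_{j=1}^{n_c}I_{t(j)}-n_cz_+-O(n_c\ell^{1/2-\delta})-O(t_0\ell^{1/2+\delta}).$$

By the choice of $t_0$, the last term is also $O(n_c\ell^{1/2-\delta})$.

The exact chain rule would have $I_{j-1}$ in place of $I_{t(j)}$. By monotonicity, the pool starting after position $t$ loses at most $p(I_{t+p}-I_t)$. These losses telescope, and (17) gives

$$C_{n_c}-\frac1{n_c}\sum_jI_{t(j)}\le\frac{p\,(I_{n_c-t_0}-I_{t_0})}{n_c}\le\frac{2p\Delta}{n_ct_0}=O\Big(\frac{\ell^{38\delta}\log\ell}{n_c^2}\Big).\tag{24}$$

Since $n_c^2\ge\ell^{1/2+200\delta}$, this is $O(\ell^{-1/2-\delta})$. Hence

$$\frac{(qn-N_{\rm h})\log2}n\ge R_{\rm NA}(\epsilon)-O(\ell^{-1/2-\delta}).$$

*Step 4: the code.* The hash depends only on the laws of the layers, not on the realized constellations. Fix a realization of the constellations, with all points nonzero, and a value of the hash for which the conditional error probability is at most $\epsilon$.

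Under this conditioning, the labels are uniform on an affine subspace of $\mathbb F_2^{qn}$ with $M\ge2^{qn-N_{\rm h}}$ elements. These elements are the messages. The encoder applies an affine map to the message bits, looks up the constellation points, and normalizes each block to satisfy (4). This takes $O(q^2n^2)$ operations. The constellations and all the linear maps have descriptions of polynomial size.

*Step 5: computing the posteriors.* By (20), it suffices to evaluate $f(\mathbf y|X^t=x^t,X_j=x)$, up to a factor depending only on $\mathbf y$, at the $2^q$ constellation points $x$. Given the whole vector $\mathbf X$, the output density is proportional to

$$\exp\Big(|\zeta|^2-\frac{|\zeta-\mu\sqrt{n_c\rho}|^2}{1+\sigma^2n_c\rho}\Big),\qquad\zeta=\frac{\mathbf X^{\mathsf H}\mathbf y}{\|\mathbf X\|}.\tag{25}$$

Split $\mathbf X$ into its $t+1$ specified entries $\mathbf x'$ and its $r$ remaining entries $\mathbf X''$, and split $\mathbf y$ accordingly. If $r=0$, then (25) is the required value. Otherwise, we must average (25) over

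$$\zeta=\frac{\mathbf x'^{\mathsf H}\mathbf y'}{\|\mathbf x'\|}\cos\vartheta+\|\mathbf y''\|\,\Upsilon\sin\vartheta,\qquad\tan\vartheta=\frac{\|\mathbf X''\|}{\|\mathbf x'\|},$$

where $\Upsilon$ is distributed as one entry of a uniform unit vector in $\mathbb C^r$.

The variables $\vartheta$, $|\Upsilon|$, and $\arg\Upsilon$ are bounded and independent, and their distribution functions are elementary. Indeed, $\|\mathbf X''\|^2$ is a gamma variable of integer order $r$, the phase is uniform, and $\Pr\{|\Upsilon|>u\}=(1-u^2)^{r-1}$ for $0\le u<1$.

The exponent in (25) is $O(\|\mathbf y\|^2+n_c)$-Lipschitz in these three variables. A grid with $O(\ell(\|\mathbf y\|^2+n_c))$ cells per axis, weighted by the exact cell probabilities, therefore gives the average within a factor $e^{\pm1/(4\ell)}$. After normalization, (10) holds.

We let the decoder declare an error if $\|\mathbf Y_k\|>n$ for some $k$. This event has negligible probability and is absorbed in Step 2. Outside it, each average takes $O(n^9)$ operations, and there are $n2^q=O(n^3)$ averages. This dominates the cost of the decoders of Theorem 1. ∎

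*Remark.* The exponent $1/4$ in (2) comes from (24), which is the price of ignoring the dependence between the layers of one pool. The degree $12$ does not depend on $\alpha$ and has not been optimized.

### C. An Upper Bound on $R^*$

The matching converse is an evaluation of the bound in [1, Th. 2].

**Theorem 3 (Converse).** Under the assumptions of Theorem 2,

$$R^*\le R_{\rm NA}(\epsilon)+O(\ell^{-1/2-\delta}).$$

*Proof:* For every code, every density $f_0$ on $\mathbb C^{n_c}$, and every real $\tau$, the generalized Verdú–Han bound [2], [21] states that

$$\epsilon\ge\Pr\Big\{\sum_{k=1}^\ell\log\frac{f(\mathbf Y_k|\mathbf x_k)}{f_0(\mathbf Y_k)}\le\tau\Big\}-\frac{e^\tau}M,\tag{26}$$

where the transmitted codeword is chosen uniformly.

Let $f_0$ be the output density of the shell input. By (4) and unitary invariance, the sum in (26) is distributed as $\sum_k\imath^{(k)}$ for every codeword. Choose

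$$\tau=nC_{n_c}-n_cz_-+n_c\ell^{1/2-\delta}.\tag{27}$$

By (21) and (23), the probability in (26) is at least $\epsilon+\epsilon/(2\ell)$. Thus $\log M\le\tau+\log(2\ell/\epsilon)$, and the claim follows. ∎

Theorems 2 and 3 can also be read at a fixed rate.

**Corollary 1.** Under the assumptions of Theorem 2, let $\epsilon\le1/3$. If an $(\ell,n_c,M,\epsilon,\rho)$-code exists, then there is a code with the complexity stated in Theorem 2, with at least $M$ messages, and with error probability at most $(1+\ell^{-\delta/2})\,\epsilon$.

*Proof:* Let $\epsilon'=(1+\ell^{-\delta/2})\epsilon$, which is at most $1/2$ for large $\ell$. Since $-(\log Q)'(x)\le1+x$ for $x\ge0$,

$$Q^{-1}(\epsilon)-Q^{-1}(\epsilon')\ge\frac{\ell^{-\delta/2}}{K\sqrt{\log\ell}}.$$

Hence $R_{\rm NA}(\epsilon')-R_{\rm NA}(\epsilon)$ exceeds the sum of the remainders in the two theorems. Apply Theorem 3 at $\epsilon$ and Theorem 2 at $\epsilon'$. ∎

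### D. An Upper Bound for Pilot-Assisted Transmission

Call a code *pilot-assisted* if the first symbol of every block of every codeword equals $\sqrt\rho$. The remaining symbols, which may include further pilots, are subject only to (4), and the decoder is arbitrary. This class contains the schemes of [1, Th. 3] that use at least one pilot.

**Theorem 4 (Pilot-assisted converse).** There is a constant $d_{\rm p}>0$, depending only on $\kappa$ and $\rho$, with the following property. Under the assumptions of Theorem 2, every pilot-assisted $(\ell,n_c,M,\epsilon,\rho)$-code satisfies

$$\frac{\log M}n\le R_{\rm NA}(\epsilon)-\frac{d_{\rm p}}{n_c}+O(\ell^{-1/2-\delta}).$$

In particular, if also $n_c\le\sqrt\ell$, then for large $\ell$ the code of Theorem 2 has a strictly higher rate than every such code.

*Proof:* With a pilot, the first output of a block is distributed as $Y_{\rm p}=\sqrt\rho H+W_1$. With the shell input, it is $GX_1+W_1$, which converges in distribution to $Y_{\rm s}=\sqrt\rho HX_1+W_1$.

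The laws of $Y_{\rm p}$ and $Y_{\rm s}$ differ, because $\mathbb E|Y_{\rm s}|^4-\mathbb E|Y_{\rm p}|^4=\rho^2\mathbb E|H|^4$. Some bounded continuous function therefore has a larger mean under $Y_{\rm p}$ than under $Y_{\rm s}$. A small positive multiple $\psi$ of this function satisfies

$$3d_{\rm p}:=\mathbb E\psi(Y_{\rm p})-\log\mathbb Ee^{\psi(Y_{\rm s})}>0.$$

In (26), replace the shell output density $f_0(\mathbf y)$ by $f_0(\mathbf y)e^{\psi(y_1)}/\mathbb Ee^{\psi(GX_1+W_1)}$. This decreases the sum in (26) by a sum of $\ell$ bounded i.i.d. variables, whose mean is at least $2d_{\rm p}$ for large $n_c$. By Hoeffding's inequality, the decrease is at least $d_{\rm p}\ell$, except with negligible probability. The proof of Theorem 3 now applies with $\tau$ in (27) replaced by $\tau-d_{\rm p}\ell$.

If $n_c\le\sqrt\ell$, then $d_{\rm p}/n_c\ge d_{\rm p}\ell^{-1/2}$, which dominates the remainders here and in Theorem 2. ∎

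## V. Conclusion

Consider a noncoherent Rician block-fading channel on which a packet spans $\ell=n^\beta$ blocks, with $0<\beta<4/5$. We have shown that polynomial-time codes attain its maximum coding rate up to a term polynomially smaller than $\ell^{-1/2}$. In this regime, neither the cost of channel uncertainty nor the cost of limited diversity has to increase, at second order, for decoding to be efficient. For $2/3\le\beta<4/5$, a single pilot of power $\rho$ per block costs more than the restriction to polynomial time.

The analysis does not cover fixed $n_c$, fixed $\ell$, or $\beta\ge4/5$. The codes are obtained by averaging over an ensemble, and the constants, which include the kernel size in Lemma 1, are very large. We therefore make no claim about their performance at packet sizes such as the $n=168$ used in [1]. Whether a shared redundancy budget across layers is useful at those sizes remains open.

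## References

[1] J. Östman, G. Durisi, and E. G. Ström, "Finite-blocklength bounds on the maximum coding rate of Rician fading channels with applications to pilot-assisted transmission," in *Proc. IEEE SPAWC*, 2017.

[2] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.

[3] W. Yang, G. Durisi, T. Koch, and Y. Polyanskiy, "Diversity versus channel knowledge at finite block-length," arXiv:1204.2927.

[4] J. Östman, G. Durisi, E. G. Ström, M. C. Coşkun, and G. Liva, "Short packets over block-memoryless fading channels: Pilot-assisted or noncoherent transmission?" arXiv:1712.06387.

[5] A. Collins and Y. Polyanskiy, "Coherent multiple-antenna block-fading channels at finite blocklength," arXiv:1704.06962.

[6] A. Lancho, T. Koch, and G. Durisi, "On single-antenna Rayleigh block-fading channels at finite blocklength," arXiv:1706.07778.

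[7] C. Qi and T. Koch, "On noncoherent multiple-antenna Rayleigh block-fading channels at finite blocklength," arXiv:2503.01504.

[8] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 7, 2009.

[9] H. Si, O. O. Koyluoglu, and S. Vishwanath, "Polar coding for fading channels: Binary and exponential channel cases," arXiv:1311.4941.

[10] T. Li and O. M. Collins, "A successive decoding strategy for channels with memory," *IEEE Trans. Inf. Theory*, vol. 53, no. 2, 2007.

[11] M. Zheng, M. Tao, W. Chen, and C. Ling, "Polar coding for block fading channels," arXiv:1701.06111.

[12] P. Yuan, M. C. Coşkun, and G. Kramer, "Polar-coded non-coherent communication," arXiv:2102.10719.

[13] A. Fengler, B. Çakmak, and G. Caire, "Sparse regression LDPC codes for the block-fading non-coherent SIMO channel," arXiv:2509.16376.

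[14] V. Guruswami, A. Riazanov, and M. Ye, "Arıkan meets Shannon: Polar codes with near-optimal convergence to channel capacity," arXiv:1911.03858.

[15] H.-P. Wang and I. Duursma, "Polar codes' simplicity, random codes' durability," arXiv:1912.08995.

[16] S. H. Hassani and R. Urbanke, "Universal polar codes," arXiv:1307.7223.

[17] E. Şaşoğlu and L. Wang, "Universal polarization," arXiv:1307.7495.

[18] A. R. Barron, "Entropy and the central limit theorem," *Ann. Probab.*, vol. 14, no. 1, 1986.

[19] M. Hayashi, "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, 2006.

[20] V. V. Petrov, *Sums of Independent Random Variables*. Springer, 1975.

[21] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, no. 4, 1994.
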